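# On Time Perspective and Temporal Aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopmans, Diamond and Williamson (1964) showed that a stationary utility can be rescaled so that postponing two programs never increases their utility difference. They conjectured that some scale makes the difference strictly decrease. We disprove this conjecture with a smooth one-good aggregator, and we prove it for convex preferences on a compact convex consumption set. For regular biconvergent aggregators, we give a necessary and sufficient ordinal condition. We then consider the normalized, continuous, strictly increasing and biconvergent aggregators on the unit square, with the uniform topology. Counterexamples are dense there. Yet a Baire-generic aggregator satisfies the conjecture, and its scale is unique up to affine transformations. These results determine when biconvergence reduces, by a change of scale, to a contraction property of the Bellman operator.

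**Keywords:** Temporal Aggregators, Time Perspective, Biconvergence, Dynamic Programming.

**JEL Classification:** C61, D90.

## 1. Introduction

Since Koopmans [10], stationary preferences over infinite streams have been described by a recursion $U(z_0,z_1,\dots)=A(z_0,U(z_1,z_2,\dots))$, where $A$ is the *aggregator*. The description is ordinal: an increasing transformation of $U$ changes $A$ but not the preferences. Most conditions under which the Bellman equation is solved do not survive such a transformation.

Three kinds of conditions are in use. First, $A$ may contract differences of future utility, at a constant rate (Blackwell [3], Lucas and Stokey [12]) or at a variable one (Jaśkiewicz, Matkowski and Nowak [7]). Second, $A$ may have concavity properties (Marinacci and Montrucchio [13], Bloise and Vailakis [4]). Last, the distant future may be negligible, which is Streufert's biconvergence [15]. Bich, Drugeon and Morhaim [2] place these approaches in one framework, and point out that biconvergence stands apart from the others. It is also the only ordinal condition of the three. Is it a different property of preferences, or only a contraction property written in the wrong units?

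This question is older than that literature. Koopmans, Diamond and Williamson [11] proved that some utility scale has *weak time perspective*: inserting the same first action before two streams never increases their utility difference. They conjectured that some scale has *strong time perspective*, meaning that the difference always decreases. To our knowledge, the published literature has not settled the conjecture.

We obtain four results, all in a deterministic setting with best and worst streams.

1. **The conjecture is false** (Theorem 3.1). It fails for a smooth biconvergent aggregator. It also fails on a dense subset of the space $\mathcal K$ of normalized, continuous, strictly increasing, biconvergent aggregators on the unit square, with the uniform topology.
2. **The obstruction can be identified exactly** (Theorem 3.2). Under regularity and biconvergence, strong time perspective is attainable if and only if an ordinal cancellation condition holds.
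3. **The conjecture is true for convex preferences** on a compact convex consumption set (Theorem 3.3). Such preferences also have a jointly concave aggregator in some scale.
4. **The conjecture is true generically in $\mathcal K$, and utility is then cardinal** (Theorem 3.4). A generic aggregator has only one scale with weak time perspective, up to origin and unit, and that scale has strong time perspective.

The closest mathematical work concerns function systems. Banakh et al. [1] show that a finite topologically contracting family strictly decreases distances for some compatible metric. Kameyama [8] shows that a constant contraction rate may be unattainable, and our counterexample is in the same spirit. A general metric need not be additive along the utility axis, however, so it does not define a utility scale.

For convex preferences, we use the least concave scale of Debreu [5] and Kannai [9]. The passage from quasi-concavity to concavity is a recursive counterpart of Debreu and Koopmans [6], who treat additive functions. The scale that we then construct corrects the logarithmic one used for Thompson aggregators [13]. Our cancellation condition is of the type studied by Scott [14].

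Section 2 presents aggregators and scales. Section 3 states the four theorems. Section 4 applies them to the Bellman equation. The proofs are in the appendices.

## 2. Aggregators versus utility scales

### 2.1 The basic assumptions

The action set $Z$ is a compact connected metric space. An aggregator is a map $A:Z\times[0,1]\to[0,1]$. Write $f_z=A(z,\cdot)$. For a finite word $w=(z_0,\dots,z_{T-1})$, write $f_w=f_{z_0}\circ\cdots\circ f_{z_{T-1}}$.

**Assumption R. [Regularity]** $A$ is continuous and strictly increasing in $v$. For each $v$, the function $A(\cdot,v)$ is not constant. There are actions $\underline z,\overline z$ with $A(\underline z,0)=0$ and $A(\overline z,1)=1$.

**Assumption BC. [Biconvergence]** $\max_{w\in Z^T}\,(f_w(1)-f_w(0))\to0$ as $T\to\infty$.

**Assumption I. [Independence]** The ranking of actions by $A(\cdot,v)$ does not depend on $v$.

A payoff $U:Z^{\mathbf N}\to[0,1]$ is *$A$-recursive* if it satisfies the recursion of the introduction. Under R and BC there is exactly one such payoff, the uniform limit of $f_{(z_0,\dots,z_{T-1})}(0)$. This is the $A$-payoff of [2]. It is continuous for the product topology and maps onto $[0,1]$.

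**Definition 2.1.** $\mathcal K$ is the set of aggregators on $Z=[0,1]$ that satisfy R and BC and are strictly increasing in $z$. It carries the topology of uniform convergence.

**Remark 2.1.** Every $A\in\mathcal K$ defines a preference that satisfies the postulates of [10, 11]: continuity, sensitivity, limited noncomplementarity, stationarity and existence of extreme programs. Conversely, on a compact convex consumption set, these postulates yield R and I. They also yield a recursive payoff onto $[0,1]$ that is continuous for the supremum metric, hence along segments.

### 2.2 Scales and time perspective

Unless otherwise stated, an *interval* is a set $[a,b]$ with $0<a<b<1$. A *scale* is a continuous, strictly increasing function $\varphi:(0,1)\to\mathbf R$, possibly unbounded. Put $|[a,b]|_\varphi=\varphi(b)-\varphi(a)$ and $J_0=[1/3,2/3]$. We call $\varphi$ *normalized* if $\varphi(1/3)=0$ and $\varphi(2/3)=1$.

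**Definition 2.2.** A scale is *weak* for $A$ if
$$|f_z(J)|_\varphi\le|J|_\varphi\quad\text{for every action }z\text{ and every interval }J.\tag{2.1}$$
It is *strong* if all these inequalities are strict. It is a *Blackwell scale* if they hold with $\beta|J|_\varphi$ on the right, for some $\beta\in(0,1)$.

The conjecture of [11] is that a strong scale always exists.

For an increasing homeomorphism $h$ of $[0,1]$, the aggregator $A^h(z,v)=h(A(z,h^{-1}(v)))$ describes the same preferences as $A$. The map $A\mapsto A^h$ is a homeomorphism of $\mathcal K$. Call $A\in\mathcal K$ *discounted* if some $A^h$ is $\beta$-Lipschitz in $v$ with $\beta<1$.

**Proposition 2.1.**

1. *Under R and BC, a weak scale exists.*
2. *Discounted aggregators are dense in $\mathcal K$.*

The first part is essentially the theorem of [11]. Appendix A recalls its Haar-measure argument for completeness.

## 3. Strong time perspective

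### 3.1 A strong scale may not exist

**Theorem 3.1.** *There is a $C^\infty$ aggregator in $\mathcal K$, with positive partial derivatives, that has no strong scale. Moreover, the aggregators without a strong scale are dense in $\mathcal K$.*

In these examples, two actions exchange two adjacent utility intervals. No scale can shorten both, since their union is unchanged. The exchange is an irrational rotation, so every interval eventually meets the cutting point and shrinks there. This preserves biconvergence.

### 3.2 A condition for a strong scale to exist

**Definition 3.1.** A finite list of pairs $(z_i,J_i)$ of actions and intervals, with repetitions allowed, has *deficit at most $k$* if, outside a finite set,
$$\sum_i\mathbf 1_{J_i}\le\sum_i\mathbf 1_{f_{z_i}(J_i)}+k\,\mathbf 1_{J_0}.$$

An exchange has deficit zero, however often it is repeated. The next result shows that exchanges and their approximations are the only obstructions.

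**Theorem 3.2.** *Assume R and BC. A strong scale exists if and only if each pair $(z,J)$ admits a number $N>0$ with the following property: for every integer $k\ge1$, the pair occurs at most $Nk$ times in any list with deficit at most $k$.*

### 3.3 Existence under convexity

**Theorem 3.3.** *Let $Z\subset\mathbf R^n$ be compact and convex, and assume R. Suppose that some $A$-recursive payoff $U$ maps onto $[0,1]$, is quasi-concave, and is continuous along segments. Then:*

1. *[Concavity] $A^h$ is jointly concave for some increasing homeomorphism $h$ of $[0,1]$.*
2. *[Time perspective] If I or BC holds, then $A$ has a strong scale.*

By Remark 2.1, this proves the conjecture for convex preferences under the original postulates, without assuming biconvergence. Under BC, the first part has a converse: if $A^h$ is concave, then $h\circ U$ is a limit of concave functions. Concavity of the aggregator in some scale is then equivalent to convexity of preferences.

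A strong scale cannot be replaced by a Blackwell scale in this theorem.

**Example 3.1.** The concave aggregator $A(z,v)=z/2+v/(1+v)$ belongs to $\mathcal K$, since it turns a difference $d$ into at most $d/(1+d)$. Suppose that $\varphi$ is a Blackwell scale with factor $\beta$. Choose a point $v$ of differentiability of $\varphi$ with $(1+v)^{-2}>\beta$. The action $z=2v^2/(1+v)$ fixes $v$, which forces $\varphi'(v)=0$. Every $y$ near $v$ equals $f_{z'}(v)$ for some $z'$, so $\varphi'(y)=0$ too. This contradicts strict monotonicity.

### 3.4 Existence and uniqueness for generic aggregators

For intervals $J$ and $K$, let $N_K(J)$ be the least number of postponed copies $f_w(K)$ needed to cover $J$.

**Theorem 3.4.** *The space $\mathcal K$ is completely metrizable. Every $A$ in a dense $G_\delta$ subset of $\mathcal K$ has the following properties.*

1. *[Uniqueness] $A$ has exactly one normalized weak scale $\varphi$.*
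2. *[Time perspective] This scale is strong, and $A$ has no Blackwell scale.*
3. *[Computation] For every interval $J$, the ratio $N_K(J)/N_K(J_0)$ tends to $|J|_\varphi$ as the length of $K$ tends to zero.*

For such preferences, time perspective alone determines utility up to origin and unit, without lotteries or additive separability. Genericity refers to the uniform topology, and we make no claim for smooth topologies.

## 4. Dynamic programming

As in [2], a model consists of a state set $X$, nonempty sets $\Gamma(x)\subset X$ of next states, and nonempty sets $\Omega(x,y)\subset Z$ of actions. Its value function $v^*$ is the supremum of $U$ over feasible streams. Its Bellman operator is
$$Bv(x)=\sup_{y\in\Gamma(x)}\ \sup_{z\in\Omega(x,y)}A(z,v(y)).$$
For a scale $\varphi$, put $d_\varphi(v,v')=\sup_x|\varphi(v(x))-\varphi(v'(x))|$.

**Proposition 4.1.** *Assume R and BC. A scale $\varphi$ is strong if and only if every interval $L$ admits a continuous increasing function $\delta$, with $\delta(t)<t$ for $t>0$, such that in every model*
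$$d_\varphi(Bv,Bv')\le\delta\big(d_\varphi(v,v')\big)\quad\text{for all }v,v':X\to L.\tag{4.1}$$
*In that case, if $L$ contains $U(z,z,\dots)$ for every feasible action $z$, then $d_\varphi(B^nv,v^*)\le\delta^n(|L|_\varphi)\to0$ for every $v:X\to L$.*

Condition (4.1) is the variable discounting condition of [7], on compact utility ranges. The question of the introduction therefore has the following answer.

**Corollary 4.1.** *Under R and BC, a change of scale yields (4.1) if and only if the condition of Theorem 3.2 holds. It does so for the convex preferences of Theorem 3.3 and for a generic element of $\mathcal K$. On a dense subset of $\mathcal K$, no change of scale does.*

## A. Proof of Proposition 2.1

Call an aggregator *transitive* if it is continuous, is strictly increasing in $v$, and has two actions with $f_{\underline z}(v)<v<f_{\overline z}(v)$ on $(0,1)$.

R and BC imply transitivity. Indeed, $f_{\underline z}(v)\ge v>0$ would give $f_{\underline z}^T(1)-f_{\underline z}^T(0)\ge v$ for all $T$. The argument for $\overline z$ is symmetric.

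**Lemma A.1.** *Let $A$ be transitive. For each $v\in(0,1)$ and each interval $J$, some $f_w(J)$ contains $v$ in its interior. Every normalized nondecreasing function on $(0,1)$ that satisfies (2.1) is a scale.*

*Proof.* Let $c$ be the midpoint of $J$. Then $f_{\underline z}^T(c)\to0$ and $f_{\overline z}^T(c)\to1$. Since $Z$ is connected, $f_z^T(c)=v$ for some $z$ and $T$. This proves the first assertion.

Consequently, for each $J$, every point has a neighborhood on which $\varphi$ varies by at most $|J|_\varphi$. When $J_0$ is divided into $N$ parts, one of them has $|J|_\varphi\le1/N$, so $\varphi$ is continuous. If $|J|_\varphi=0$ for some $J$, then $\varphi$ is locally constant, contrary to the normalization. ∎

**Lemma A.2.** *Let transitive aggregators $A_j$ converge uniformly to a transitive $A$. Let $\varphi_j$ be a normalized weak scale for $A_j$. Then a subsequence converges, locally uniformly on $(0,1)$, to a normalized weak scale for $A$.*

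*Proof.* Fix $v\in(0,1)$ and divide $J_0$ into parts $J_1,\dots,J_N$. By Lemma A.1, there are words $w_i$ and a compact neighborhood $O$ of $v$ that lies in the interior of each $f_{w_i}(J_i)$. These inclusions persist for $A_j$ when $j$ is large. Hence
$$|O|_{\varphi_j}\le\min_i|J_i|_{\varphi_j}\le1/N.$$
The sequence is therefore equicontinuous at every point, and locally bounded by the normalization. The Arzelà–Ascoli theorem gives a locally uniform limit along a subsequence. This limit satisfies (2.1), so it is a scale by Lemma A.1. ∎

**Part 1.** Take intervals $K_j$ whose lengths tend to zero, and write $N_j=N_{K_j}$. These numbers are finite by Lemma A.1, and $N_j(f_z(J))\le N_j(J)$. In a minimal cover by intervals, no point belongs to three members. Thus, for $a<b<c$,
$$N_j([a,c])\le N_j([a,b])+N_j([b,c])\le N_j([a,c])+2.$$

The family of all $f_w$ is equicontinuous: long words have short images by BC, and words of bounded length form a compact family. Hence $N_j(J_0)\to\infty$. Each $J$ is covered by finitely many sets $f_w(J_0)$, so $N_j(J)/N_j(J_0)$ is bounded in $j$.

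Along any free ultrafilter, these ratios converge to an additive function of intervals. It has the form $|J|_\varphi$, where $\varphi$ is normalized, nondecreasing and satisfies (2.1). By Lemma A.1, $\varphi$ is a weak scale.

**Part 2.** Let $\varphi$ be a weak scale for $A\in\mathcal K$. Let $\ell$ be the increasing affine map from $[0,1]$ onto $[\varepsilon,1-\varepsilon]$, and let $r$ be the nearest-point projection onto the latter interval. Put
$$A_1(z,v)=\ell^{-1}\big(r(A(z,\ell(v)))\big).$$
Then $A_1\to A$ uniformly as $\varepsilon\to0$.

Let $h$ be $\varphi\circ\ell$, affinely rescaled onto $[0,1]$. The function $A_1^h$ is nondecreasing in both variables and $1$-Lipschitz in $v$. By transitivity of $A$, it equals $0$ at $(0,0)$ and $1$ at $(1,1)$. For $\eta\in(0,1)$, the aggregator $(1-\eta)A_1^h+\eta(z+v)/2$ is therefore in $\mathcal K$, with Lipschitz constant at most $1-\eta/2$ in $v$. Transform it back by $h^{-1}$ and let $\eta\to0$. ∎

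## B. Proof of Theorem 3.1

**Lemma B.1.** *Let $0<a<c<b<1$, with $(b-c)/(b-a)$ irrational. Let $A$ satisfy R on $Z=[0,1]$ and be strictly increasing in $z$. Suppose that two actions satisfy*
$$f_{z^+}(v)=v+(b-c)\ \text{ on }[a,c],\qquad f_{z^-}(v)=v-(c-a)\ \text{ on }[c,b].$$
*Suppose also that, apart from restrictions of these two translations, every $f_z$ strictly shortens every nondegenerate subinterval of $[0,1]$. Then $A\in\mathcal K$, and $A$ has no strong scale.*

*Proof.* With $d=a+b-c$, we have $f_{z^+}([a,c])=[d,b]$ and $f_{z^-}([c,b])=[a,d]$. In every scale,
$$|f_{z^+}([a,c])|_\varphi+|f_{z^-}([c,b])|_\varphi=|[a,c]|_\varphi+|[c,b]|_\varphi.$$
No scale is therefore strong.

It remains to prove BC. Fix $0<\varepsilon<\min\{c-a,b-c\}$. The two translations define an irrational rotation of the circle obtained by identifying $a$ and $b$. There is thus an $N$ such that any $N$ consecutive points of any orbit include one at distance less than $\varepsilon/2$ from $c$.

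Suppose that a word of length $N$ preserves the length of a subinterval of $[0,1]$ of length at least $\varepsilon$. Each step then preserves length. So, before each step, the current interval lies in $[a,c]$ or in $[c,b]$, and its midpoint moves by the rotation. These $N$ midpoints all stay at distance at least $\varepsilon/2$ from $c$, a contradiction.

By compactness, every word of length $N$ shortens every such subinterval by at least some $\gamma>0$. Lengths never increase. Hence $f_w([0,1])$ has length less than $\varepsilon$ once $w$ has at least $N\lceil1/\gamma\rceil$ letters. ∎

**Step 1: a smooth example.** Fix $a,c,b$ as in the lemma. Choose $C^\infty$ functions $g_0,g_1$ on $[0,1]$ such that:

- $g_0(0)=0$, $g_0(c)=c-a$ and $0\le g_0'<1$, with $g_0'=0$ exactly on $[c,b]$;
- $g_1(1)=0$, $g_1(c)=b-c$ and $-1<g_1'\le0$, with $g_1'=0$ exactly on $[a,c]$.

This is possible because $c-a<c$ and $b-c<1-c$. Put
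$$A(z,v)=v+z\,g_1(v)-(1-z)\,g_0(v).$$
Then $A(0,0)=0$, $A(1,1)=1$, $\partial_zA=g_0+g_1>0$ and $0<\partial_vA\le1$. For $0<z<1$, the equality $\partial_vA=1$ holds only at $v=c$. Lemma B.1 applies with $z^+=1$ and $z^-=0$.

**Step 2: density.** By Proposition 2.1 and a change of scale, it suffices to approximate an $A\in\mathcal K$ that is $\beta$-Lipschitz in $v$, with $\beta<1$. Let $c\in(0,1)$ be the fixed point of $f_{1/2}$, and put $g(v)=f_{1/2}(v)-v$. The difference quotients of $g$ lie in $(-1,0)$.

Take $a<c<b$ close to $c$, with $(b-c)/(b-a)$ irrational. Define
$$\kappa^+(v)=\min\{v+c-a,\max\{v,c\}\},\qquad f^+(v)=v+(b-c)+g(\kappa^+(v)),$$
$$\kappa^-(v)=\max\{v-(b-c),\min\{v,c\}\},\qquad f^-(v)=v-(c-a)+g(\kappa^-(v)).$$
Both $f^\pm$ are strictly increasing and $1$-Lipschitz. They preserve lengths exactly where $\kappa^\pm$ is constant, that is, inside $[a,c]$ and $[c,b]$ respectively. There they are the translations of Lemma B.1. Since $0\le\kappa^+-\kappa^-<b-a$, we also have $f^-<f^+$.

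Fix a small $\tau>0$. Both $f^\pm$ tend uniformly to $f_{1/2}$ as $b-a\to0$. We may therefore assume
$$f_{1/2-\tau}<f^-<f^+<f_{1/2+\tau}.$$
Keep $A$ unchanged for $|z-1/2|\ge\tau$. Assign $f^\pm$ to $z^\pm=1/2\pm\tau/2$, and interpolate affinely in $z$ on the three remaining pieces.

A proper convex combination of two increasing $1$-Lipschitz maps preserves a length only if both maps do. The new aggregator therefore satisfies Lemma B.1. It tends uniformly to $A$ as $\tau\to0$. ∎

## C. Proof of Theorem 3.2

Let $\varphi$ be a normalized strong scale. Integrating the inequality of Definition 3.1 against $d\varphi$ gives
$$\sum_i\big(|J_i|_\varphi-|f_{z_i}(J_i)|_\varphi\big)\le k.$$
Every term is positive, so $N=(|J|_\varphi-|f_z(J)|_\varphi)^{-1}$ has the required property.

Conversely, let $E$ be the rational vector space of rational-valued step functions with compact support in $(0,1)$, taken modulo finite sets. Put $\partial(z,J)=\mathbf 1_J-\mathbf 1_{f_z(J)}$. Let $C\subset E$ be the convex cone generated by these functions and the nonnegative ones. Define
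$$p(\xi)=\inf\{t\in\mathbf Q:\ t\mathbf 1_{J_0}-\xi\in C\}.$$

By telescoping, $\mathbf 1_{J_0}-\mathbf 1_{f_w(J_0)}\in C$ for every $w$. Finitely many sets $f_w(J_0)$ cover the support of $\xi$, so $p(\xi)<\infty$. Also, $p(\xi)\ge\int\xi\,d\varphi$ for a normalized weak scale $\varphi$, which exists by Proposition 2.1. Thus $p$ is finite and sublinear.

Fix $(z,J)$, and suppose that $t\mathbf 1_{J_0}-\partial(z,J)\in C$ with $t>0$. Multiplying by a common denominator $q$ gives a list with deficit at most $qt$ in which $(z,J)$ occurs at least $q$ times. Hence $t\ge1/N$, and $p(\partial(z,J))>0$.

The Hahn–Banach theorem, whose proof applies over $\mathbf Q$, gives a $\mathbf Q$-linear map $\Lambda:E\to\mathbf R$ with $\Lambda\le p$ and $\Lambda(\partial(z,J))>0$. From $\Lambda\le p$ we get $\Lambda\ge0$ on $C$ and $\Lambda(\mathbf 1_{J_0})=1$. By Lemma A.1, the formula $|K|_\varphi=\Lambda(\mathbf 1_K)$ defines a normalized weak scale. Its inequality is strict at $(z,J)$, hence on a neighborhood of that pair.

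Countably many of these neighborhoods cover the space of pairs. Let $\varphi_1,\varphi_2,\dots$ be the corresponding scales. They are locally uniformly bounded by Lemma A.2, so $\sum_j2^{-j}\varphi_j$ is a strong scale. ∎

## D. Proof of Theorem 3.3

Let $O\subset(0,1)$ be an open interval. Call a continuous, strictly increasing $\psi:O\to\mathbf R$ a *concavifier* if $\psi\circ U$ is concave along every segment on which $U$ takes its values in $O$. This property is local in $O$, because $U$ is continuous along segments.

**Step 1: concavifiers exist locally.** Fix $c\in(0,1)$. By R, there are actions $z,z'$, a number $y$ and an interval $[a,b]$ with $c$ in its interior such that
$$A(z,v)<y<A(z',v)\quad\text{for all }v\in[a,b].$$
Put $z(t)=(1-t)z+tz'$. Since $U$ is onto and quasi-concave, each $A(\cdot,v)$ is quasi-concave. Therefore
$$\{t\in[0,1]:A(z(t),v)\ge y\}=[\tau(v),1]$$
for some $\tau(v)\in(0,1)$. The function $\tau$ is strictly decreasing by R.

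Let $\mathbf x(r)$ be an affinely parametrized segment of streams with $u(r)=U(\mathbf x(r))\in[a,b]$. The set
$$\{(r,t):U(z(t),\mathbf x(r))\ge y\}=\{(r,t):\tau(u(r))\le t\le1\}$$
is convex. Hence $\tau\circ u$ is convex.

By continuity, there is an open segment on which $u$ lies in $(a,b)$ and tends to $a$ and $b$ at the two ends. The convex function $\tau\circ u$ is continuous on it, so $\tau((a,b))$ is connected. The monotone function $\tau$ is therefore continuous on $(a,b)$, and $-\tau$ is a concavifier on $O=(a,b)$.

**Step 2: a least concavifier.** Use $-\tau$ as the utility coordinate on $O$, so that the identity is a concavifier. A *gauge* is an open segment along which $u$ is strictly increasing with values in $O$. Its inverse $e=u^{-1}$ is convex and strictly increasing on an open interval $O_e$. Let $\mu_e=d\log e'_+$, a nonnegative Radon measure on $O_e$.

The open segment at the end of Step 1 is a gauge with $O_e=O$. Indeed, a concave function that approaches an unattained supremum at its right end is strictly increasing.

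Along any segment with values in $O$, the concave function $u$ is strictly increasing, then constant, then strictly decreasing, some parts being possibly empty. It therefore suffices to test concavifiers on gauges. A function $\psi$ on an open subinterval of $O$ is thus a concavifier exactly when it is a strictly increasing concave function of every $e$, on their common domain. Equivalently, $\psi$ is locally Lipschitz, $\psi'_+>0$, and each ratio $\psi'_+/e'_+$ is nonincreasing. The last condition reads $d\log\psi'_+\le\mu_e$.

Radon measures form an order-complete lattice. Let $\mu$ be the largest nonnegative Radon measure on $O$ that is at most $\mu_e$ on $O_e$ for every gauge. Choose a convex increasing $h$ with $d\log h'_+=\mu$. Then $h$ is a concavifier. If $\psi$ is a concavifier on an open subinterval, the positive part of $d\log\psi'_+$ is at most $\mu$. Hence $\psi$ is a concave function of $h$.

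Two such functions $h$ on overlapping intervals are concave functions of each other, so they are affinely related. They can therefore be patched into a concavifier $h$ on $(0,1)$ such that
$$\text{every concavifier on an open subinterval is a concave function of }h.\tag{D.1}$$

**Step 3: $h$ is bounded.** Prefixing an action $z$ maps segments to segments, so $h\circ f_z$ is a concavifier. By (D.1), $h\circ f_z\circ h^{-1}$ is concave on $h((0,1))$. Choose $z$ with $f_z(0)>0$. This concave function is then strictly increasing and bounded below, so its domain is bounded below.

Next, follow a segment from utility $1/2$ until it first reaches utility $1$. Before that point, $h\circ U$ is concave on a bounded parameter interval, hence bounded above. So $h$ is bounded above.

After an affine change, $h$ extends to a homeomorphism of $[0,1]$. Replace $A$ and $U$ by $A^h$ and $h\circ U$. The identity is now a concavifier, and every concavifier is concave.

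**Step 4: joint concavity.** Let $s\mapsto z(s)$ be an affine map from an interval $[a,b]$ into $Z$. For any segment $\mathbf x(r)$ with $u(r)\in(0,1)$, the function
$$(s,r)\mapsto A(z(s),u(r))=U(z(s),\mathbf x(r))$$
takes its values in $(0,1)$, and is therefore concave.

Fix $b'\in(a,b)$ and put $K=1/(b-b')$. For $v\in(0,1)$, the function $s\mapsto A(z(s),v)$ is concave with values in $[0,1]$. Its slopes on $[a,b']$ are thus at least $-K$. Hence $G(s,r)=A(z(s),u(r))+Ks$ is concave, and nondecreasing in $s$ on $[a,b']$.

If $u$ takes its values in $(a,b')$, then $u$ is concave, and so is $r\mapsto G(u(r),r)$. The strictly increasing function $v\mapsto A(z(v),v)+Kv$ is therefore a concavifier on $(a,b')$. It is concave by (D.1), and so is $v\mapsto A(z(v),v)$.

Every segment in $Z\times[0,1]$ is a limit of segments of this form. By continuity, $A$ is jointly concave. This proves Part 1.

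**Step 5: if $y>0$ and $f_z(y)\ge y$, then $f_z(0)>0$.** Suppose that $f_z(0)=0$. Then $f_z^T(1)-f_z^T(0)\ge y$ for all $T$, which is impossible under BC.

Under I, the action $z$ is a worst action at every $v$. Choose $z'$ with $f_{z'}(0)>0$. Then $\varepsilon=\min(f_{z'}-f_z)>0$. Concavity gives $f_z(v)\ge v$ on $[0,y]$. It follows that, for every action $x$ and every $t\in(0,1]$,
$$A((1-t)x+tz',v)\ge v+t\varepsilon\quad\text{for }v\in[0,y].$$
Iterating the recursion gives $U((1-t)\mathbf x+t(z',z',\dots))\ge y$ for every stream $\mathbf x$. Letting $t\to0$ gives $U\ge y$ everywhere. This is impossible because $U$ is onto.

**Step 6: a strong scale.** For $y\in(0,1]$, put
$$\gamma(y)=\min\{f_z(0):f_z(y)\ge y\}.$$
The set of actions in this formula is compact. By concavity, it contains $\overline z$ and decreases with $y$. Hence $\gamma$ is nondecreasing, and it is positive by Step 5. Define
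$$\omega(y)=1+\int_0^y\gamma(s)\,ds,\qquad\varphi(v)=-\int_v^1\frac{\omega(y)}y\,dy.$$
The function $\omega$ is strictly increasing, and $1\le\omega(y)\le1+\gamma(y)$.

Let $v\in(0,1)$ be a point of differentiability of $f_z$, and put $y=f_z(v)$. Concavity gives $f_z'(v)\le(y-f_z(0))/v$. Therefore
$$v\,(\varphi\circ f_z)'(v)\le\omega(y)\Big(1-\frac{f_z(0)}y\Big).$$

If $y<v$, the right side is at most $\omega(y)<\omega(v)$. If $y\ge v$, then $f_z(y)\ge y$, so $f_z(0)/y\ge\gamma(y)$. The right side is then at most $1-\gamma(y)^2<\omega(v)$.

In both cases $(\varphi\circ f_z)'(v)<\varphi'(v)$. Both functions are locally Lipschitz on $(0,1)$, so integration shows that $\varphi$ is strong. ∎

## E. Proof of Theorem 3.4

Strict monotonicity is a countable intersection of open conditions on continuous aggregators. So is BC, since the maximum in its statement is nonincreasing in $T$ for monotone aggregators. The conditions $A(0,0)=0$ and $A(1,1)=1$ are closed. Thus $\mathcal K$ is a $G_\delta$ subset of a complete metric space, and is completely metrizable.

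Put $L_k=[1/k,1-1/k]$ for $k\ge3$.

**Lemma E.1.** *Let $A\in\mathcal K$ be discounted. There are a normalized Blackwell scale $\varphi$ for $A$ and a sequence $A_k\to A$ in $\mathcal K$ such that every choice of normalized weak scales for the $A_k$ converges locally uniformly to $\varphi$.*

*Proof.* After a change of scale, assume that $A$ is $\beta$-Lipschitz in $v$ with $\beta<1$, and take $\varphi(v)=3v-1$. For $t>0$, let $\sigma_t$ be the odd function with
$$\sigma_t(s)=s\ \text{ on }[0,t],\qquad\sigma_t(s)=t\ \text{ on }[t,3t],\qquad\sigma_t(s)=s-2t\ \text{ for }s\ge3t.$$
Put
$$\widetilde A_t(z,v)=v+\sigma_t\big(A(z,v)-v\big).$$
This value lies between $v$ and $A(z,v)$, and $|\widetilde A_t-A|\le2t$.

The function $\sigma_t$ is nondecreasing and $1$-Lipschitz. So $\widetilde A_t$ is nondecreasing in $z$, and for $a<b$,
$$A(z,b)-A(z,a)\le\widetilde A_t(z,b)-\widetilde A_t(z,a)\le b-a.$$
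Since $\sigma_t$ preserves signs, $\widetilde A_t$ is transitive.

Fix $k$. For small $t$, each $v\in L_{k+1}$ admits an action with $A(z,v)-v=2t$ and another with $A(z,v)-v=-2t$. Near $v$, the corresponding maps $\widetilde A_t(z,\cdot)$ are the translations by $t$ and by $-t$.

Let $\psi$ be a normalized weak scale for $\widetilde A_t$. Consider $\psi(v+t)-\psi(v)$ on the set where $v$ and $v+t$ lie in $L_{k+1}$. By (2.1), the translation by $t$ near $v$ makes this function locally nonincreasing. The translation by $-t$ near $v+t$ makes it locally nondecreasing. It is therefore constant.

Take $t=1/(3j)$ with $j$ a large integer. By the normalization, $\psi$ agrees with $\varphi$ at every multiple of $t$ in $L_{k+1}$. By monotonicity, we can fix such a $t<1/k$ for which every normalized weak scale of $\widetilde A_t$ satisfies
$$\max_{L_k}|\psi-\varphi|<1/k.$$

By Lemma A.2, the same holds for $A_k=(1-\eta)\widetilde A_t+\eta A$ when $\eta>0$ is small. This aggregator is strictly increasing in both variables and has the required corner values. Its Lipschitz constant in $v$ is at most $1-\eta(1-\beta)$. Hence $A_k\in\mathcal K$, and $|A_k-A|\le2/k$. ∎

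Let $G_k$ be the set of $A\in\mathcal K$ such that:

(a) any two normalized weak scales are at uniform distance less than $1/k$ on $L_k$;

(b) every weak scale satisfies (2.1) strictly, for all $z$ and all $J\subset L_k$ of length at least $1/k$.

**Step 1: $G_k$ is open.** Let $A_j\to A$ in $\mathcal K$, with $A_j\notin G_k$. Along a subsequence, the same condition fails for all $j$. By Lemma A.2 and compactness, the scales, actions and intervals that witness this failure converge along a further subsequence. Their limits witness the same failure for $A$.

**Step 2: $G_k$ is dense.** Let $A$ be discounted, and take $\varphi$ and $(A_j)$ from Lemma E.1. Suppose that infinitely many $A_j$ lie outside $G_k$. The limit argument of Step 1 then gives a failure of (a) or (b) in which every limiting scale is $\varphi$. This is impossible for (a), and it is impossible for (b) because $\varphi$ is a Blackwell scale. Hence $A$ lies in the closure of $G_k$. Density follows from Proposition 2.1.

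**Step 3: conclusion.** By Baire's theorem, $\bigcap_kG_k$ is a dense $G_\delta$. Each of its elements has a normalized weak scale $\varphi$ by Proposition 2.1. This scale is unique by (a) and strong by (b).

A Blackwell scale with factor $\beta$ would be an affine transform of $\varphi$. For any nonaffine $\theta$ with slopes in $[\beta,1]$, we would then have
$$|f_z(J)|_{\theta\circ\varphi}\le|f_z(J)|_\varphi\le\beta|J|_\varphi\le|J|_{\theta\circ\varphi}.$$
This contradicts uniqueness.

Finally, by Appendix A, every ultrafilter limit of the ratios $N_{K_j}(\cdot)/N_{K_j}(J_0)$ comes from a normalized weak scale. All these limits equal $|\cdot|_\varphi$, so the ratios converge. ∎

## F. Proof of Proposition 4.1

Applying (4.1) to models with one state and one action shows that $\varphi$ is strong.

Conversely, let $\varphi$ be strong. Put
$$\delta_0(t)=\max\{\varphi(f_z(b))-\varphi(f_z(a)):\ z\in Z,\ a,b\in L,\ 0\le\varphi(b)-\varphi(a)\le t\}.$$
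Compactness gives $\delta_0(t)<t$ for $t>0$. Splitting an interval gives $\delta_0(t)\le\delta_0(t+s)\le\delta_0(t)+s$, so $\delta_0$ is continuous and nondecreasing. The scale $\varphi$ commutes with suprema on compact subsets of $(0,1)$. Hence (4.1) holds with $\delta(t)=(\delta_0(t)+t)/2$.

For each $z$ and $v$, the sequence $f_z^T(v)$ converges monotonically to $U(z,z,\dots)$. Under the last hypothesis of the proposition, every feasible $f_z$ therefore maps $L$ into itself. It follows that $B$ preserves $L$-valued functions and that $v^*$ is $L$-valued. Continuity and monotonicity of $f_z$ give $Bv^*=v^*$.

Iterating (4.1) gives the stated bound. It tends to zero because $\delta$ is continuous and $\delta(t)<t$ for $t>0$. ∎
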